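# A SHORT COUPLING PROOF THAT THE VOLUME OF A CONVEX BODY CAN BE APPROXIMATED IN RANDOM POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Dyer, Frieze and Kannan that the volume of a convex body, presented by a well-guaranteed membership oracle, can be approximated in randomised polynomial time. After the usual deterministic rounding, the logarithm of the volume is estimated from a single average of a Lipschitz function. We show that a random walk computes this average by running two copies of it with the same random numbers. No isoperimetric, conductance or spectral estimate is used. The running time is polynomial, but of higher degree than in the original proof.

## Introduction

The purpose of this paper is to give a simple proof of the following result of Dyer, Frieze and Kannan [1991].

**Main Theorem** *There is a randomised algorithm which, given a convex body $K\subseteq\mathbf R^n$ by a well-guaranteed membership oracle and given $0<\epsilon<1$, outputs a number lying between $(1-\epsilon)\mathrm{Vol}(K)$ and $(1+\epsilon)\mathrm{Vol}(K)$ with probability at least $3/4$. Its running time, with oracle calls charged at unit cost, is polynomial in $n$, $1/\epsilon$ and the length of the input.*

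No deterministic algorithm can do this (Elekes [1986], Bárány and Füredi [1986]). The original proof writes the volume as a product of ratios and estimates each ratio by nearly uniform sampling. The sampler is analysed by passing from an isoperimetric inequality to conductance, and from conductance to mixing. Lovász and Simonovits [1993] streamlined this route, and Jerrum [2003, Chapter 6] gives a textbook treatment through a Poincaré inequality. The closest predecessor of our proof is that of Bubley, Dyer and Jerrum [1998]. They dispense with isoperimetry by coupling two Metropolis walks, using reflection, until they meet.

All these proofs bring a walk close to equilibrium in total variation. We ask less of the walk. The volume can be read off from the mean of a Lipschitz function, so two coupled walks need only come near each other. A Gaussian weight supplies a force which draws them together, and one application of convexity shows that the body does not push them apart. This calculation, Lemma 1 below, is the same at every pair of points, so there are no boundary cases. Nor is there a sequence of phases, since all our trials are independent and identically distributed. The one result we quote is the deterministic rounding step, which the original proof also quotes.

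Most of the ingredients are known. Replacing a body by a density which decays exponentially in its gauge goes back to Applegate and Kannan [1991]. Gaussian weights are used for volumes by Cousins and Vempala [2018]. Brosse, Durmus and Moulines [2018] combine them with Wasserstein bounds to integrate smooth log-concave functions. Our estimator is an instance of path sampling (see Gelman and Meng [1998]), and our acceptance rule is that of Barker [1965]. The coupling is the standard synchronous one, which Eberle [2014] applied to Metropolis chains with smooth potentials. The observation that a random step implicitly smooths a convex function appears in Flaxman, Kalai and McMahan [2005]. Chatterji, Diakonikolas, Jordan and Bartlett [2020] exploit such smoothing for Langevin sampling with subgradients. Our contribution is the observation that, under Barker's rule, the synchronous coupling can be analysed in a few lines with no smoothness at all, and the resulting proof of the Main Theorem.

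The walk and the algorithm are defined in §1. In §2 we deduce the Main Theorem from an estimate for the walk, which is proved in §3. Four routine facts, including the treatment of finite precision, are proved in §4, and §5 contains some remarks.

### Notation and choice of parameters

We take $n\ge2$. The Euclidean norm is $|\cdot|$, the unit ball is $B$, and $Q=[0,1]^n$. We put

$$r=2\sqrt n\,(n+1),\qquad T=\lceil 20rn/\epsilon\rceil,\qquad \delta=T^{-8},\qquad N=T^{18},\qquad m=T^6 .$$

In particular $n\le T/20$ and $1/T\le\epsilon/20$.

A convex body is a compact convex set with non-empty interior. A *well-guaranteed membership oracle* for $K$ decides whether a given rational point is in $K$. It comes with the rational centres and radii of a ball inside $K$ and a ball containing $K$, and these data are part of the input. We use the following consequence of the ellipsoid method.

**Rounding** (Grötschel, Lovász and Schrijver [1988, §§4.3, 4.4, 4.6]) *From a well-guaranteed membership oracle for $K$ one can compute, in deterministic polynomial time, a nonsingular rational affine map $A$ such that $B\subseteq A(K)\subseteq rB$.*

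(The reference gives concentric ellipsoids with ratio $r/2$. The spare factor allows $A$ to be rational.) The map multiplies volumes by a known determinant, so from now on we assume $B\subseteq K\subseteq rB$.

The *gauge* of $K$ is $g(x)=\inf\{s>0:x\in sK\}$. It is convex and positively homogeneous, and $\{g\le s\}=sK$ for $s>0$. Moreover

$$|x|/r\le g(x)\le|x|,\qquad |g(x)-g(y)|\le|x-y| ,$$

the last because $g(x)\le g(y)+g(x-y)$. The oracle lets us evaluate $g$ by bisection. We work with exact real numbers until Proposition 4.

## 1. The walk and the algorithm

For $0\le t\le T$ let

$$U_t(x)=\tfrac12|x|^2+t\,g(x),\qquad Z(t)=\int_{\mathbf R^n}e^{-U_t(x)}\,dx ,$$

and let $\mu_t$ be the probability measure with density $e^{-U_t}/Z(t)$. Write $p(s)=1/(1+e^s)$.

One step of the *$t$-walk* from $x\in\mathbf R^n$ is as follows. Choose $v$ uniformly from the sphere $\{|v|=\delta\}$ and, independently, $w$ uniformly from $[0,1]$. Move to $x+v$ if

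$$w<p\big(U_t(x+v)-U_t(x)\big),$$

and otherwise remain at $x$. The measure $\mu_t$ is stationary for this walk (Proposition 1, §4). In §3 we prove the following.

**Theorem 1** *Let $0\le t\le T$, and let $X_0,X_1,\dots$ be the $t$-walk with $X_0$ uniform in $Q$. Then $X_N$ can be coupled with a random point $Y$ of law $\mu_t$ so that*

$$\mathbf E|X_N-Y|^2\le 9/T^4 .$$

The algorithm has two steps.

1. Make $m$ independent trials. In each, choose $t$ uniformly from $[0,T]$, run the $t$-walk for $N$ steps from a uniform point of $Q$, and record $T\,g(X_N)$.

2. Let $\hat I$ be the average of the recorded numbers, and output
$$\hat V=\frac{(2\pi)^{n/2}\,T^n}{n!}\;e^{-\hat I}.$$

## 2. Correctness of the algorithm

Differentiating under the integral sign gives $-(\log Z)'(t)=\int g\,d\mu_t$. Since $Z(0)=(2\pi)^{n/2}$, it follows that

$$Z(T)=(2\pi)^{n/2}e^{-I},\qquad\text{where}\quad I=\int_0^T\Big(\int g\,d\mu_t\Big)\,dt .$$

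By Proposition 3, $T^nZ(T)=\theta\,n!\,\mathrm{Vol}(K)$ with $1-\epsilon^2/400\le\theta\le1$. Hence

$$\hat V/\mathrm{Vol}(K)=\theta\,e^{I-\hat I}. \tag{1}$$

As $g$ is 1-Lipschitz, Theorem 1 shows that for each fixed $t$ the mean of $g(X_N)$ is within $3/T^2$ of $\int g\,d\mu_t$. Integrating over $t$ gives

$$|\mathbf E\hat I-I|\le 3/T .$$

By Proposition 2, $\mathbf E\,g(X_N)^2\le\mathbf E|X_N|^2\le T^2$ for every $t$. Therefore $\mathrm{Var}\,\hat I\le T^4/m=1/T^2$. Chebyshev's inequality now shows that, with probability at least $8/9$,

$$|\hat I-I|\le 6/T\le 0.3\,\epsilon .$$

In that event, (1) puts $\hat V/\mathrm{Vol}(K)$ between $1-\epsilon/2$ and $1+\epsilon/2$.

The algorithm takes $mN=T^{24}$ steps of the walk. By Proposition 4 it can be carried out in polynomial time in finite precision, at the cost of a further factor $1\pm\epsilon/4$ and a further failure probability $1/50$. Since $8/9-1/50>3/4$, the Main Theorem follows. ■

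## 3. Two copies of the walk come close together

Fix $t\in[0,T]$ and write $U=U_t$.

**Lemma 1** *Let $x^+$ and $y^+$ be the results of one step from $x$ and from $y$, made with the same $v$ and $w$. Put $M=|x|+|y|+T+1$. Then*

$$\mathbf E|x^+-y^+|^2\le\Big(1-\frac{\delta^2}{2n}\Big)|x-y|^2+\delta^3M^3 .$$

**Proof** Let $d=x-y$. We may assume $d\neq0$, since otherwise $x^+=y^+$. Put

$$a=U(x+v)-U(x),\qquad b=U(y+v)-U(y).$$

Each of $|a|$, $|b|$ and $|d\cdot v|$ is at most $\delta M$. We have $x^+-y^+=d+\sigma v$, where $\sigma=\mathbf 1_{w<p(a)}-\mathbf 1_{w<p(b)}$. Averaging first over $w$ gives

$$\mathbf E|x^+-y^+|^2=|d|^2+2\,\mathbf E\big[(d\cdot v)(p(a)-p(b))\big]+\delta^2\,\mathbf E|p(a)-p(b)| .$$

Now $p'=-p(1-p)$ and $p''=p(1-p)(1-2p)$ are both at most $1/4$ in absolute value, and $p'(0)=-1/4$. By Taylor's theorem,

$$|p(a)-p(b)|\le\tfrac12\delta M,\qquad \big|p(a)-p(b)+\tfrac14(a-b)\big|\le\tfrac18(a^2+b^2)\le\tfrac14\delta^2M^2 .$$

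Consequently

$$\mathbf E|x^+-y^+|^2\le|d|^2-\tfrac12\,\mathbf E\big[(d\cdot v)(a-b)\big]+\delta^3M^3. \tag{2}$$

Put $h(v)=g(x+v)-g(y+v)$, so that $a-b=d\cdot v+t\,h(v)-t\,h(0)$. Since $\mathbf E(d\cdot v)=0$ and $\mathbf E(d\cdot v)^2=\delta^2|d|^2/n$, the Lemma will follow from (2) once we show that

$$\mathbf E\big[(d\cdot v)\,h(v)\big]\ge0. \tag{3}$$

Let $v'=v-\lambda d$, where $\lambda=2(d\cdot v)/|d|^2$. This is the mirror image of $v$ in the hyperplane orthogonal to $d$. It has the same law as $v$, and $d\cdot v'=-d\cdot v$. So the left side of (3) equals

$$\tfrac12\,\mathbf E\big[(d\cdot v)(h(v)-h(v'))\big].$$

The function $\phi(s)=g(y+v'+sd)$ is convex, so its increment $\phi(s+1)-\phi(s)$ is non-decreasing in $s$. This increment is $h(v')$ at $s=0$ and $h(v)$ at $s=\lambda$. As $\lambda$ has the sign of $d\cdot v$, the product $(d\cdot v)(h(v)-h(v'))$ is never negative. This proves (3). ■

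**Proof of Theorem 1** Start a second walk at a point $Y_0$ of law $\mu_t$, and use the same $v$ and $w$ in both walks at every step. Every $Y_k$ has law $\mu_t$. Let $D_k=\mathbf E|X_k-Y_k|^2$.

By Proposition 2, $|X_k|$ and $|Y_k|$ have $L^4$ norm at most $T$. Hence $D_0\le4T^2$ and $\mathbf E(|X_k|+|Y_k|+T+1)^3\le(4T)^3$. Lemma 1 gives

$$D_{k+1}\le\Big(1-\frac{\delta^2}{2n}\Big)D_k+64\,\delta^3T^3 .$$

Summing the geometric series, and using $n\le T/20$, we obtain

$$D_N\le4T^2e^{-N\delta^2/2n}+128\,n\delta T^3\le 4T^2e^{-10T}+7T^{-4}\le9T^{-4}.$$

Take $Y=Y_N$. ■

## 4. Auxiliary results

**Proposition 1** *The measure $\mu_t$ is stationary for the $t$-walk.*

**Proof** Write $U=U_t$. One step from $\mu_t$ changes the mean of a bounded measurable function $f$ by

$$\frac1{Z(t)}\,\mathbf E_v\int\frac{f(x+v)-f(x)}{e^{U(x)}+e^{U(x+v)}}\,dx .$$

The measure-preserving substitution $(x,v)\mapsto(x+v,-v)$ reverses the sign of this expression, so it is zero. ■

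**Proposition 2** *If the $t$-walk starts from the uniform distribution on $Q$, or from $\mu_t$, then $\mathbf E|X_k|^4\le T^4$ for all $k$.*

**Proof** On $Q$ we have $U_t\le c:=n/2+T\sqrt n$, so $\mathbf 1_Q\le e^{c-U_t}$. Integrating this gives $1/Z(t)\le e^c$. Thus both starting distributions are dominated by the measure $e^{c-U_t}dx$. That measure is invariant by Proposition 1, so it also dominates the law of $X_k$. Since $U_t(x)\ge|x|^2/2$,

$$\mathbf E\,e^{|X_k|^2/4}\le e^c(4\pi)^{n/2}\le e^{2n+T\sqrt n}\le e^{T^2/8}.$$

So $W=|X_k|^2/4-T^2/8$ satisfies $\mathbf E\,W_+^2\le\mathbf E\,e^W\le1$, where $W_+=\max(W,0)$. From $|X_k|^2\le T^2/2+4W_+$ we get $(\mathbf E|X_k|^4)^{1/2}\le T^2/2+4\le T^2$. ■

**Proposition 3** $\quad 1-\dfrac{\epsilon^2}{400}\le\dfrac{T^nZ(T)}{n!\,\mathrm{Vol}(K)}\le1 .$

**Proof** The substitution $y=Tx$ gives $T^nZ(T)=\int e^{-g(y)}e^{-|y|^2/2T^2}dy$. The second factor of the integrand lies between $1-r^2g(y)^2/2T^2$ and $1$. Since $\mathrm{Vol}\{g\le s\}=s^n\,\mathrm{Vol}(K)$, for integers $j\ge0$ we have

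$$\int g^je^{-g}\,dy=\mathrm{Vol}(K)\int_0^\infty s^je^{-s}\,ns^{n-1}\,ds=n\,(n+j-1)!\;\mathrm{Vol}(K).$$

Apply this with $j=0$ and $j=2$, and note that $r^2n(n+1)/2T^2\le\epsilon^2/400$. ■

**Proposition 4** *The algorithm of §1 can be simulated with fair coin tosses and rational arithmetic, in time polynomial in $T$. With probability at least $49/50$, the simulated output is within a factor $1\pm\epsilon/4$ of $\hat V$.*

**Proof** Let $\kappa=c_0T^{-52}$, where $c_0$ is a small absolute constant. We run the simulation alongside the exact algorithm, taking the coin tosses to be the leading bits of the exact uniform variables.

With $O(\log T)$ bits per coordinate we obtain each $t$, $X_0$ and $w$ to within $\kappa$. For $v$, write $v=\delta G/|G|$, where $G_i=\sqrt{-2\log u_i}\,\cos 2\pi u_i'$ and the $u_i,u_i'$ are independent and uniform in $[0,1]$. Then $G$ is a standard Gaussian vector. Let $\eta=c_0/(nmN)$. Outside an event of probability $O(n\eta)$, all the $u_i$ lie in $[\eta,1-\eta]$ and $|G|\ge\eta$. In that case $O(\log T)$ bits of each variable determine $v$ to within $\kappa$. Over the whole algorithm these exceptional events have probability $O(c_0)$. We abandon any run that exceeds the time needed in their absence.

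All points visited or proposed have norm $O(\sqrt n+N\delta)=O(T^{10})$. For such a point, $0\le g(x)\le|x|$, and $g(x)\le s$ exactly when $x/s\in K$. So bisection finds $g(x)$ to within $\kappa$ with $O(\log T)$ oracle calls. We also evaluate $p$ to within $\kappa$.

As long as the two runs have accepted the same moves, their current and proposed points differ by $O(N\kappa)$. In the region concerned, $U_t(x)$ is $O(T^{10})$-Lipschitz in $(t,x)$. The two acceptance probabilities therefore differ by $O(T^{28}\kappa)$. A first disagreement requires the exact $w$ to fall within $O(T^{28}\kappa)$ of the exact acceptance probability, of which it is independent. Summing over the $T^{24}$ steps, the probability of any disagreement is $O(T^{52}\kappa)=O(c_0)$.

If there is no disagreement, the two values of $\hat I$ differ by $O(TN\kappa)=O(c_0\epsilon)$. Since $0\le\hat I=O(T^{11})$, the formula for $\hat V$ can be evaluated with relative error $c_0\epsilon$ in time polynomial in $T$. A sufficiently small $c_0$ gives the Proposition. ■

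## 5. Remarks

**Remark 1** We chose the parameters to keep the arithmetic short. After rounding, the algorithm takes $O(n^{60}\epsilon^{-24})$ steps, each needing $O(\log(n/\epsilon))$ membership queries. Dyer, Frieze and Kannan solve about $n^{23}\epsilon^{-2}$ convex programs, and later algorithms are much faster still. We make no claim to match those exponents.

**Remark 2** Barker's rule matters because $p$ is smooth at $0$. To first order, the acceptance probability is then a *linear* function of the change in $U_t$, which is what leads to (3). The Metropolis function $\min(1,e^{-s})$ has a corner at $0$ and does not allow this step.

**Remark 3** A weak membership oracle is enough. The rounding theorem holds for such oracles. After rounding, $B\subseteq K$, so a weak answer about $x/s$ with tolerance $\gamma$ certifies either $g(x)\le(1+\gamma)s$ or $g(x)\ge(1-\gamma)s$. For $\gamma$ of order $\kappa T^{-10}$, this is all that the bisection in Proposition 4 needs.

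**Remark 4** Although we did not need it, Theorem 1 also yields a nearly uniform point of $K$ (in exact arithmetic). Take $t=T$, and let $\xi$ be an independent centred Gaussian vector with covariance $T^{-3}$ times the identity. In total variation we have three estimates.

- The laws of $X_N+\xi$ and $Y+\xi$ differ by at most $T^{3/2}\,\mathbf E|X_N-Y|\le3/\sqrt T$.
- The laws of $Y+\xi$ and $Y$ differ by at most $\frac12\mathbf E|\xi|\cdot\mathbf E|\nabla U_T(Y)|\le\sqrt{n/T}$.
- By Proposition 3, $\mu_T$ differs by at most $\epsilon^2/400$ from the law with density proportional to $e^{-Tg}$.

If $z$ has this last law and $u$ is independent and uniform in $[0,1]$, then $u^{1/n}z/g(z)$ is uniform in $K$. Using $z=X_N+\xi$ instead gives a point of $K$ whose law is within $\sqrt\epsilon$ of uniform.
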